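# A short convergence proof for the proximal Peaceman-Rachford splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal Peaceman-Rachford splitting method (PPRSM) of Sun, Sun and Zhou solves two-block separable convex programs with linear constraints. Its convergence is usually proved by rewriting a whole iteration as a prediction and a correction and then estimating several block matrices. In this paper we treat the two halves of an iteration separately and show that both obey the same elementary identity. Applying this identity twice gives a short, self-contained proof that the iterates converge to a primal-dual solution. The hypotheses are those of the original theorem: the constraint matrices have full column rank, the relaxation factor lies in $(0,1)$, the proximal matrix is positive definite, and a primal-dual solution exists. We also apply the argument to a compressive sensing model.

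*Keywords:* Proximal Peaceman-Rachford splitting method, separable convex programming, global convergence, compressive sensing.

*2010 MSC:* 90C25, 90C30.

## 1. Introduction

We study the two-block convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\}.\tag{1.1}$$

Here $b\in\mathbb R^l$ and, for $i=1,2$, the function $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex (hence continuous), the set $\mathcal X_i\subset\mathbb R^{n_i}$ is nonempty, closed and convex, and $A_i\in\mathbb R^{l\times n_i}$ has full column rank. These assumptions are in force throughout. For $\beta>0$, the augmented Lagrangian of (1.1) is

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\lambda^\top(A_1x_1+A_2x_2-b)+\frac\beta2\|A_1x_1+A_2x_2-b\|^2 .$$

The Peaceman-Rachford splitting method [8, 9], applied to the dual of (1.1) as in [2], minimizes $\mathcal L_\beta$ in one block at a time and updates the multiplier after each minimization:

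$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1\in\mathcal X_1}\mathcal L_\beta(x_1,x_2^k,\lambda^k),\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(A_1x_1^{k+1}+A_2x_2^k-b),\\
x_2^{k+1}=\operatorname{argmin}_{x_2\in\mathcal X_2}\mathcal L_\beta(x_1^{k+1},x_2,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b),
\end{cases}\tag{1.2}$$

with $\alpha=1$. This choice of $\alpha$ need not give convergence, and He et al. [6] obtained a strictly contractive method by taking $\alpha\in(0,1)$. Sun, Sun and Zhou [10] added the term $\frac12\|A_1(x_1-x_1^k)\|_R^2$, with $R$ positive definite, to the first subproblem. Their main result [10, Theorem 2.6] is that the resulting method, the PPRSM, converges to a primal-dual solution of (1.1). More general schemes allow two different relaxation factors [4, 7], indefinite proximal terms [3, 5, 11], or inexact subproblems [1].

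The convergence proofs known to us analyze a whole iteration at once. The proof in [10], which follows [6], introduces a predictor $\hat w^k$ and four block matrices $M,Q,H,N$. It verifies $HM=Q$ and the definiteness of $H$, computes $Q^\top+Q-M^\top HM$, and bounds a cross term. The analysis in [4] also rests on block matrix identities and a comparison of quadratic forms, while [1] embeds the method in the hybrid proximal extragradient framework.

In this paper, we avoid these steps by using the symmetry of (1.2). Each half of an iteration takes a multiplier and one block, and returns a new multiplier and the other block. We attach the same energy to every such pair, including the intermediate pair $(\lambda^{k+\frac12},x_1^{k+1})$. A two-line calculation gives the change of energy in one half-step, and adding two copies of it gives the contraction inequality. No predictor, block matrix or cross-term estimate is needed.

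Several ingredients are not new. Our Lyapunov function is the squared $H$-norm of [6, 10], written as a sum of squares. For $\alpha=1$, our identity is the classical calculation behind the nonexpansiveness of a reflected resolvent [8]. The last step is the usual argument for Fejér monotone sequences. Our contribution is the half-step identity for $\alpha<1$ and the shorter proof that it yields.

The paper has three further sections. Section 2 recalls the PPRSM and proves its global convergence. Section 3 treats compressive sensing, and Section 4 concludes.

Finally, we fix some notation. The Euclidean norm is $\|\cdot\|$, the $l_1$-norm is $\|\cdot\|_1$, and $I$ is an identity matrix. For a symmetric matrix $R$, definite or not, we write $\|u\|_R^2=u^\top Ru$. The componentwise positive part of a vector $z$ is $z_+$.

## 2. Algorithm and Global Convergence

In this section, we describe the solution set, state the algorithm, and derive its convergence from two lemmas.

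Let $x=(x_1,x_2)$, $w=(x_1,x_2,\lambda)$, $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$ and $\mathcal W=\mathcal X_1\times\mathcal X_2\times\mathbb R^l$. As in [10], the set $\mathcal W^*$ of primal-dual solutions consists of all $w^*\in\mathcal W$ such that

$$\theta(x)-\theta(x^*)+(w-w^*)^\top F(w^*)\ge0\quad\forall w\in\mathcal W,\qquad
F(w)=\begin{pmatrix}-A_1^\top\lambda\\-A_2^\top\lambda\\A_1x_1+A_2x_2-b\end{pmatrix}.\tag{2.1}$$

For $i=1,2$, put

$$G_i=\{(x_i,p)\in\mathcal X_i\times\mathbb R^l\mid \theta_i(z)-\theta_i(x_i)\ge p^\top A_i(z-x_i)\ \ \forall z\in\mathcal X_i\}.$$

The three components of $w$ vary independently in (2.1), so

$$w^*\in\mathcal W^*\iff (x_1^*,\lambda^*)\in G_1,\quad (x_2^*,\lambda^*)\in G_2,\quad A_1x_1^*+A_2x_2^*=b.\tag{2.2}$$

Each $G_i$ is closed, because $\theta_i$ is continuous and $\mathcal X_i$ is closed. Adding the defining inequalities of two of its points gives

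$$(p-p')^\top A_i(x_i-x_i')\ge0\qquad\forall (x_i,p),(x_i',p')\in G_i.\tag{2.3}$$

**Algorithm 2.1.** PPRSM [10]

*Step 0.* Fix $\alpha\in(0,1)$, $\beta>0$, a symmetric positive definite $R\in\mathbb R^{l\times l}$, and $w^0\in\mathcal W$.

*Step 1.* For $k=0,1,2,\dots$, compute

$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1\in\mathcal X_1}\{\mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac12\|A_1(x_1-x_1^k)\|_R^2\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta r^{k+\frac12},\\
x_2^{k+1}=\operatorname{argmin}_{x_2\in\mathcal X_2}\mathcal L_\beta(x_1^{k+1},x_2,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta r^{k+1},
\end{cases}\tag{2.4}$$

where $r^k=A_1x_1^k+A_2x_2^k-b$ and $r^{k+\frac12}=A_1x_1^{k+1}+A_2x_2^k-b$.

We omit the stopping test of [10], since the theorem concerns the infinite sequence. Both subproblems are strongly convex by the rank assumption, so the iterates are well defined. Write

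$$d^k=A_1(x_1^{k+1}-x_1^k)=r^{k+\frac12}-r^k .$$

If $x_i$ minimizes $\theta_i+h$ over $\mathcal X_i$ and $h$ is differentiable, then $\theta_i(z)-\theta_i(x_i)+\nabla h(x_i)^\top(z-x_i)\ge0$ for all $z\in\mathcal X_i$. (Compare $x_i$ with $x_i+t(z-x_i)$, use the convexity of $\theta_i$, and let $t\downarrow0$.) For the two subproblems in (2.4), this condition reads

$$(x_1^{k+1},\ \lambda^k-\beta r^{k+\frac12}-Rd^k)\in G_1,\qquad (x_2^{k+1},\ \lambda^{k+\frac12}-\beta r^{k+1})\in G_2.\tag{2.5}$$

Now set $\delta=(1-\alpha)\beta>0$, and define the energy of a pair $\mu,u\in\mathbb R^l$ by

$$E(\mu,u)=\frac1{2\alpha\beta}\|\mu-\alpha\beta u\|^2+\delta\|u\|^2 .$$

The first lemma describes one half-step.

**Lemma 2.1.** *Let $\mu,u,v\in\mathbb R^l$, $r=u+v$ and $\mu^+=\mu-\alpha\beta r$. Then*

$$E(\mu,u)-E(\mu^+,v)=\delta\|r\|^2+2v^\top(\mu-\beta r).\tag{2.6}$$

*Proof.* Since $\mu-\alpha\beta u=\mu^++\alpha\beta v$ and $u=r-v$, the left side equals

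$$\frac{\|\mu^++\alpha\beta v\|^2-\|\mu^+-\alpha\beta v\|^2}{2\alpha\beta}+\delta\big(\|r-v\|^2-\|v\|^2\big)=\delta\|r\|^2+2v^\top(\mu^+-\delta r),$$

and $\mu^+-\delta r=\mu-\beta r$. □

We measure the distance to a solution by the quadratic form

$$P(w)=E(\lambda,A_2x_2)+\|A_1x_1\|_R^2 .$$

It is a sum of three nonnegative terms, which all vanish only if $A_2x_2=0$, $\lambda=0$ and $A_1x_1=0$, that is, only if $w=0$. Thus $\sqrt P$ is a norm.

**Lemma 2.2.** *The iterates (2.4) satisfy, for every $w^*\in\mathcal W^*$ and $k\ge0$,*

$$P(w^k-w^*)-P(w^{k+1}-w^*)\ge\delta\|r^{k+\frac12}\|^2+\delta\|r^{k+1}\|^2+\|d^k\|_R^2.\tag{2.7}$$

*Proof.* Put $u_i^k=A_i(x_i^k-x_i^*)$, and $\mu^j=\lambda^j-\lambda^*$ for integer and half-integer $j$. Then $r^{k+\frac12}=u_2^k+u_1^{k+1}$ and $r^{k+1}=u_1^{k+1}+u_2^{k+1}$. Applying (2.3) to the pairs in (2.5) and (2.2) gives

$$(u_1^{k+1})^\top(\mu^k-\beta r^{k+\frac12})\ge(u_1^{k+1})^\top Rd^k,\qquad (u_2^{k+1})^\top(\mu^{k+\frac12}-\beta r^{k+1})\ge0 .$$

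Hence Lemma 2.1, used once for each half-step, yields

$$\begin{aligned}
E(\mu^k,u_2^k)-E(\mu^{k+\frac12},u_1^{k+1})&\ge\delta\|r^{k+\frac12}\|^2+2(u_1^{k+1})^\top Rd^k,\\
E(\mu^{k+\frac12},u_1^{k+1})-E(\mu^{k+1},u_2^{k+1})&\ge\delta\|r^{k+1}\|^2 .
\end{aligned}$$

Since $u_1^k=u_1^{k+1}-d^k$, we have $2(u_1^{k+1})^\top Rd^k=\|u_1^{k+1}\|_R^2-\|u_1^k\|_R^2+\|d^k\|_R^2$. Adding the two inequalities now gives (2.7). □

We can now prove the main theorem of [10].

**Theorem 2.3.** *Suppose that $\mathcal W^*\neq\emptyset$. Then the sequence $\{w^k\}$ generated by Algorithm 2.1 converges to some $\bar w\in\mathcal W^*$.*

*Proof.* Fix $w^*\in\mathcal W^*$. By (2.7), the sequence $\{w^k\}$ is bounded, and summing (2.7) over $k$ shows that $r^{k+\frac12}\to0$ and $r^k\to0$. Therefore $d^k\to0$ and, by (2.4), both $\lambda^k-\lambda^{k+1}$ and $\lambda^{k+\frac12}-\lambda^{k+1}$ tend to $0$.

Choose a convergent subsequence $w^{k_j+1}\to\bar w$. Along $k=k_j$, the two pairs in (2.5) tend to $(\bar x_1,\bar\lambda)$ and $(\bar x_2,\bar\lambda)$, which thus lie in the closed sets $G_1$ and $G_2$. Also $A_1\bar x_1+A_2\bar x_2-b=\lim_j r^{k_j+1}=0$. So $\bar w\in\mathcal W^*$ by (2.2).

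By (2.7) with $w^*=\bar w$, the sequence $P(w^k-\bar w)$ is nonincreasing. A subsequence of it tends to $0$, so the whole sequence does, and $w^k\to\bar w$. □

**Remark 2.4.** The proof in [10] also uses $\mathcal W^*\ne\emptyset$, and this hypothesis cannot be weakened, since the conclusion implies it. In [10] it is said to follow from the solvability of (1.1), but that implication needs a constraint qualification. For example, take

$$A_1=I\in\mathbb R^{2\times2},\quad A_2=(-1,0)^\top,\quad b=0,\quad \mathcal X_1=\{(s,t)\mid t\ge s^2\},\quad \mathcal X_2=\mathbb R,$$

with $\theta_1(s,t)=s$ and $\theta_2=0$. The origin is the only feasible point, so it solves (1.1). By (2.2), a multiplier would satisfy $\lambda_1=0$ and $s\ge\lambda_2s^2$ for all real $s$, which fails for small $s<0$. Thus Theorem 2.3 covers every case in which the conclusion of [10, Theorem 2.6] can hold.

## 3. Application to Compressive Sensing

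The application in [10] is the recovery of a sparse signal from measurements $y\in\mathbb R^m$ through the problem

$$\min_{\xi\in\mathbb R^n}\ \frac12\|A\xi-y\|^2+\rho\|\xi\|_1,\tag{3.1}$$

where $A\in\mathbb R^{m\times n}$ and $\rho>0$. Let $B=(A,-A)$, and let $e\in\mathbb R^{2n}$ be the vector of ones. Splitting $\xi$ into its positive and negative parts turns (3.1) into

$$\min_{z\ge0}\ \frac12\|Bz-y\|^2+\rho e^\top z,\tag{3.2}$$

and every solution $z$ of (3.2) gives a solution $\xi=(I,-I)z$ of (3.1). Problem (3.2) is the case of (1.1) with

$$\theta_1(x_1)=\tfrac12\|Bx_1-y\|^2,\quad\theta_2(x_2)=\rho e^\top x_2,\quad A_1=I,\quad A_2=-I,\quad b=0,\quad\mathcal X_1=\mathcal X_2=\mathbb R^{2n}_+ .$$

With the choice $R=\tau^{-1}I-B^\top B$, $\tau>0$, made in [10], the subproblems of (2.4) have the explicit solutions

$$\begin{aligned}
x_1^{k+1}&=\frac{\tau}{1+\beta\tau}\Big(\lambda^k+\frac1\tau x_1^k+\beta x_2^k-B^\top(Bx_1^k-y)\Big)_+,\\
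x_2^{k+1}&=\Big(x_1^{k+1}-\frac1\beta(\lambda^{k+\frac12}+\rho e)\Big)_+ .
\end{aligned}\tag{3.3}$$

Theorem 2.3 requires $1/\tau>\lambda_{\max}(B^\top B)$. A larger step $\tau$ makes $R$ singular or indefinite, and the parallelogram law extends our proof to part of this range. We claim no novelty for the range itself. Indefinite proximal terms are studied in [3, 5, 11], and to our recollection a threshold of the same form appears in [5].

**Proposition 3.1.** *For the general problem (1.1), Theorem 2.3 remains true if $R$ is symmetric and $S=R+\frac\delta2I$ is positive definite.*

*Proof.* The matrix $\beta I+R$ is positive definite, so the iterates are well defined. The proof of Lemma 2.2 used only the symmetry of $R$, so (2.7) still holds. Put $\tilde P(w)=P(w)+\delta\|A_1x_1+A_2x_2\|^2$. By the parallelogram law,

$$\tilde P(w)=\frac1{2\alpha\beta}\|\lambda-\alpha\beta A_2x_2\|^2+\frac\delta2\|A_1x_1+2A_2x_2\|^2+\|A_1x_1\|_S^2,$$

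so $\sqrt{\tilde P}$ is a norm. Since $\tilde P(w^k-w^*)=P(w^k-w^*)+\delta\|r^k\|^2$, inequality (2.7) becomes

$$\begin{aligned}
\tilde P(w^k-w^*)-\tilde P(w^{k+1}-w^*)&\ge\delta\|r^{k+\frac12}\|^2+\delta\|r^k\|^2+\|d^k\|_R^2\\
&=\frac\delta2\|r^{k+\frac12}+r^k\|^2+\|r^{k+\frac12}-r^k\|_S^2 .
\end{aligned}$$

Again $\{w^k\}$ is bounded, $r^{k+\frac12}\to0$ and $r^k\to0$. The rest of the proof of Theorem 2.3 applies with $\tilde P$ in place of $P$. □

The condition on $S$ cannot be relaxed to semidefiniteness in general. Take $A_1=A_2=1$, $b=0$, $\theta_1=\theta_2=0$, $\mathcal X_1=\mathbb R$, $\mathcal X_2=\{0\}$ and $R=-\delta/2$. Then $\mathcal W^*=\{0\}$, but $w^k=(-1)^k(1,0,-\alpha\beta)$ satisfies (2.4).

**Corollary 3.2.** *Let $\alpha\in(0,1)$, $\beta>0$, $\tau>0$ and $1/\tau>\lambda_{\max}(B^\top B)-(1-\alpha)\beta/2$. Then the iterates (3.3), with the multiplier updates of (2.4), converge to a common limit $\bar z$, and $(I,-I)\bar z$ solves (3.1).*

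*Proof.* The objective of (3.2) is coercive on $\mathbb R_+^{2n}$, so it has a minimizer $z^*$. Put $\lambda^*=B^\top(Bz^*-y)$. The gradient inequality for $\theta_1$ gives $(z^*,\lambda^*)\in G_1$, and the optimality condition of (3.2) gives $(z^*,\lambda^*)\in G_2$. Hence $\mathcal W^*\ne\emptyset$, and Proposition 3.1 applies. By (2.1) and (2.2), the limit has the form $(\bar z,\bar z,\bar\lambda)$ with $\bar z$ a solution of (3.2). □

## 4. Conclusions

We have reproved the global convergence of the PPRSM under the hypotheses used in [10], including the existence of a primal-dual solution. The proof applies the single identity (2.6) to each half of an iteration. It relies on the two multiplier updates having the same step size, and it does not address the unequal step sizes of [4, 7].
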